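\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{L}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\begin{center}
{\Large On the Error Bound for Weighted Orthogonal Learners:\\[2pt] A Short Proof}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Individualized treatment decisions call for estimates of the conditional
average treatment effect (CATE) that tolerate errors in the propensity score
and the outcome regressions. Morzywo{\l}ek, Decruyenaere and Vansteelandt
quantified this tolerance by an oracle bound for a class of weighted learners
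that includes DR-Learner and R-Learner. Their proof verifies
Neyman-orthogonality, makes two Taylor expansions in function spaces and
computes a matrix of third derivatives of the loss. In this article, we prove
the bound in about a page, with explicit constants and without differentiating
any functional. One conditional expectation gives the bias of the weighted
pseudo-outcome exactly, and expanding a square bounds the error of the learner
by this bias. The coefficients of the original bound then come from a single
function of one real variable. We also show that a sign in the original
statement has to be read as in the original appendix.
\end{abstract}

\noindent
{\it Conditional Bias, Heterogeneous Treatment Effects, Oracle Bounds,
Pseudo-Outcome Regression}

\section{Introduction}

Whether a treatment should be given often depends on who is to receive it. The
conditional average treatment effect (CATE) describes this dependence, and a
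common way to learn it from observational data is to regress a pseudo-outcome
on covariates. Pseudo-outcomes are built from an estimated propensity score and
estimated outcome regressions, so one needs to know how much of the error in
these nuisance parameters reaches the final estimate.

For R-Learner \citep{Nie2021} and DR-Learner \citep{Kennedy2023}, only squares
and products of the nuisance errors do. \citet{MDV2023}, henceforth MDV, placed
both learners in a class indexed by a weight function $\lambda$ of the
propensity score. Their main result (Theorem~1 of MDV) bounds the error of every
learner in the class by its plug-in excess risk and three second-order terms,
with explicit coefficient functions $C_1$, $C_2$ and $C_3$. The proof follows
the general scheme of \citet{Foster2023}. It differentiates the loss three
times, in the target and in the three nuisance functions, and averages over
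treatment and outcome afterwards.

In this work, we start by averaging over treatment and outcome. The result is
affine in the outcome regressions, and this gives the conditional bias in closed
form. An error bound in terms of that bias follows by algebra and needs only one
derivative of $\lambda$. It implies the theorem of MDV, whose remainder turns
out to be an upper estimate of the same bias.

Working with conditional biases is not a new idea. \citet{Kennedy2023} does so
for DR-Learner and \citet{Fisher2024} for inverse-variance weights.
\citet{Ma2026} adapt the proof of MDV to long-term effects and use conditional
expectations to split the derivative of the risk into products of nuisance
errors; their bound is in $L_4$-norms and has no coefficient functions. For the
scalar weighted average treatment effect, second-order remainders are studied by
\citet{Wang2025} and \citet{Liu2026}. The former differentiate the expected score
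along a segment of nuisance parameters, as in \citet{Chernozhukov2018}. The way
we combine optimality with curvature is the least-squares case of the argument
of \citet{Foster2023}. Our contribution is the short derivation of the full
bound of MDV, for general $\lambda$ and with their coefficients, from the single
identity (\ref{eq:psi}) below.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:bounds} states
the results and applies them to three learners, and
Section~\ref{sec:discussion} compares the two proofs. Appendix~\ref{app:examples}
settles how the original statement must be read, and Appendix~\ref{app:proofs}
contains the complete proof.

\section{Problem Setting and Notation} \label{sec:setting}

An observation $Z=(Y,A,X)$ consists of an integrable outcome $Y$, a treatment
$A\in\{0,1\}$ and covariates $X$, of which $V$ is a subvector. The nuisance
parameter $\eta=(\pi,Q^{(0)},Q^{(1)})$ is a triple of functions of $X$. Its true
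value $\eta_0$ is given by $\pi_0\coloneqq\mathbb{P}(A=1\mid X)$ and
$Q_0^{(a)}\coloneqq\E(Y\mid X,A=a)$, and its estimate is $\hat\eta$. Estimates
are treated as fixed functions, so that $\E$ and the norms $\norm{\cdot}_p$ refer
to $Z$ alone. We suppress the arguments $X$ and $V$.

Given a weight function $\lambda\in C^1([0,1])$, the regression weight $\rho$ and
the pseudo-outcome $\varphi$ are defined by
\begin{align}
\rho(A,\pi)&\coloneqq\lambda(\pi)+(A-\pi)\lambda'(\pi),\nonumber\\
\rho(A,\pi)\,\varphi(Z;\eta)&\coloneqq
\lambda(\pi)\frac{A-\pi}{\pi(1-\pi)}\bigl\{Y-Q^{(A)}\bigr\}
+\rho(A,\pi)\bigl\{Q^{(1)}-Q^{(0)}\bigr\}. \label{eq:pseudo}
\end{align}
With $m(\eta)\coloneqq\E\{\lambda(\pi)\}$, the population risk of a function $g$
of $V$ is
\begin{equation*}
\Risk(g,\eta)\coloneqq\frac{1}{m(\eta)}
\E\bigl[\rho(A,\pi)\{\varphi(Z;\eta)-g\}^2\bigr].
\end{equation*}
We only use differences of risks at a common $\eta$. The term $\rho\varphi^2$
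cancels from these, and $\rho\varphi$ is given by (\ref{eq:pseudo}) even where
$\rho=0$, as in the calculations of MDV. The following assumptions spell out
their setting.

\begin{assumption} \label{as:defined}
For $\eta\in\{\eta_0,\hat\eta\}$ we have $0<\pi<1$ and $m(\eta)>0$, and the
difference of the losses of any two functions in the target class $\G$ is
integrable.
\end{assumption}
\noindent
This is positivity, together with the requirements that the weights have positive
total mass and that excess risks exist.

\begin{assumption} \label{as:class}
The class $\G$ is a convex set of square-integrable functions of $V$, and $g_0$
minimizes $\Risk(\cdot,\eta_0)$ over $\G$.
\end{assumption}
\noindent
MDV take $\G=L_2$. We use convexity only to derive the first-order inequality
(\ref{eq:foc}), on which their proof also relies, so any class for which that
inequality holds is covered as well. The class need not contain the CATE.
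Conditional exchangeability and consistency give $g_0$ its causal meaning, but
they play no role in the bounds.

\section{Error bounds from the conditional bias} \label{sec:bounds}

Assumptions \ref{as:defined} and \ref{as:class} are in force throughout. We
denote the nuisance errors and the approximation error of $g_0$ by
\[
\delta\coloneqq\hat\pi-\pi_0,\qquad
\Delta_a\coloneqq\hat Q^{(a)}-Q_0^{(a)},\qquad
\xi\coloneqq Q_0^{(1)}-Q_0^{(0)}-g_0 .
\]

\subsection{Conditional bias of the weighted pseudo-outcome}

For $t\in[0,1]$, let $\eta_t\coloneqq\eta_0+t(\hat\eta-\eta_0)$, whose propensity
score is $\pi_t=\pi_0+t\delta$, and put
\[
\psi(t)\coloneqq\E\bigl[\rho(A,\pi_t)\{\varphi(Z;\eta_t)-g_0\}\mid X\bigr],
\qquad B\coloneqq\psi(1)-\psi(0).
\]
Thus $B$ is the conditional bias caused by using $\hat\eta$ in place of $\eta_0$.
Once $X$ is fixed, $\pi_0$, $\delta$, $\Delta_a$ and $\xi$ are numbers, and we can
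define the following functions of $p\in(0,1)$:
\begin{gather*}
r(p)\coloneqq\lambda(p)+(\pi_0-p)\lambda'(p),\qquad
w_1(p)\coloneqq\pi_0\frac{\lambda(p)}{p},\qquad
w_0(p)\coloneqq(1-\pi_0)\frac{\lambda(p)}{1-p},\\
k(p)\coloneqq\{r(p)-w_1(p)\}\Delta_1+\{w_0(p)-r(p)\}\Delta_0 .
\end{gather*}

\begin{lemma} \label{lem:bias}
For $t\in[0,1]$,
\begin{equation} \label{eq:psi}
\psi(t)=\xi\, r(\pi_t)+t\,k(\pi_t).
\end{equation}
In particular,
\begin{equation} \label{eq:bias}
B=\{r(\hat\pi)-\lambda(\pi_0)\}\,\xi
+\frac{\rho(0,\hat\pi)}{\hat\pi}\,\delta\Delta_1
+\frac{\rho(1,\hat\pi)}{1-\hat\pi}\,\delta\Delta_0 .
\end{equation}
\end{lemma}

The factor $r(\hat\pi)-\lambda(\pi_0)$ is the error at $\pi_0$ of the tangent to
$\lambda$ at $\hat\pi$. It is at most $K\delta^2/2$ in absolute value when
$\lambda'$ is $K$-Lipschitz, and every term of (\ref{eq:bias}) is then of second
order.

\subsection{Error bounds}

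Let $\hat g$ be any element of $\G$ and let
$R_g\coloneqq\Risk(\hat g,\hat\eta)-\Risk(g_0,\hat\eta)$. The curvature condition
of MDV, which they impose at every $\eta$, is needed at $\hat\eta$ only. It says
that, for some $\alpha>0$,
\begin{equation} \label{eq:curv}
\E\bigl\{\rho(A,\hat\pi)(g-g_0)^2\bigr\}\geq\alpha\norm{g-g_0}_2^2
\qquad\text{for all } g\in\G .
\end{equation}

\begin{lemma} \label{lem:square}
Under condition (\ref{eq:curv}),
\[
\norm{\hat g-g_0}_2^2\leq\frac{2m(\hat\eta)}{\alpha}R_g
+\frac{4}{\alpha^2}\norm{B}_2^2 .
\]
\end{lemma}

Together, the two lemmas give an error bound that involves no unknown
intermediate point. If $\lambda$ has three derivatives, we can estimate
$\norm{B}_2$ further and obtain the main theorem of MDV.

\begin{theorem}[MDV, Theorem 1] \label{thm:main}
Suppose that $\lambda\in C^3([0,1])$ and that (\ref{eq:curv}) holds. Then there is
a point $\bar\eta=(\bar\pi,\bar Q^{(0)},\bar Q^{(1)})$ of the segment
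$\{\eta_t: t\in[0,1]\}$ such that
\begin{equation} \label{eq:main}
\norm{\hat g-g_0}_2^2\leq\frac{2m(\hat\eta)}{\alpha}R_g
+\frac{12}{\alpha^2}\Bigl(\norm{C_1\delta^2}_2^2
+\norm{C_2\,\delta\Delta_1}_2^2+\norm{C_3\,\delta\Delta_0}_2^2\Bigr),
\end{equation}
where, with $\lambda$ and its derivatives evaluated at $\bar\pi$,
\begin{align*}
C_1&=\pi_0\left\{\frac{\lambda}{\bar\pi^3}-\frac{\lambda'}{\bar\pi^2}
+\frac{\lambda''}{2\bar\pi}\right\}\bigl(Q_0^{(1)}-\bar Q^{(1)}\bigr)\\
&\quad-(1-\pi_0)\left\{\frac{\lambda}{(1-\bar\pi)^3}+\frac{\lambda'}{(1-\bar\pi)^2}
+\frac{\lambda''}{2(1-\bar\pi)}\right\}\bigl(Q_0^{(0)}-\bar Q^{(0)}\bigr)\\
&\quad+\frac12\bigl\{-\lambda''+(\pi_0-\bar\pi)\lambda'''\bigr\}
\bigl(\bar Q^{(1)}-\bar Q^{(0)}-g_0\bigr),\\[4pt]
C_2&=\lambda\frac{\pi_0}{\bar\pi^2}-\lambda'\frac{\pi_0}{\bar\pi}
+(\pi_0-\bar\pi)\lambda'',\\[4pt]
C_3&=\lambda\frac{1-\pi_0}{(1-\bar\pi)^2}+\lambda'\frac{1-\pi_0}{1-\bar\pi}
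-(\pi_0-\bar\pi)\lambda''.
\end{align*}
\end{theorem}

The coefficients have a simple origin: at $\bar\eta=\eta_t$, the three products
inside the norms in (\ref{eq:main}) add up to $\psi''(t)/2$.

\begin{remark}
The coefficients and the form of (\ref{eq:main}) are those at which MDV arrive in
their Appendix~B.1. The statement in their main text differs in two respects.
First, it has $+\lambda''$ in place of $-\lambda''$ in the last line of $C_1$.
This misprint does not change the bound for the three learners below, but it
makes the bound false for general $\lambda$. Second, it absorbs both constants
into the symbol $\lesssim$. When $R_g\geq0$, or when $R_g$ is replaced by a
nonnegative upper bound, (\ref{eq:main}) gives that form with the single constant
$\max\{2m(\hat\eta)/\alpha,\,12/\alpha^2\}$. When $R_g<0$, the two constants must
in general be kept separate. Appendix~\ref{app:examples} gives examples for both
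points.
\end{remark}

For particular learners it is quicker to insert (\ref{eq:bias}) directly into
Lemma~\ref{lem:square}. This recovers the rate conditions of MDV, as we now show.

\subsubsection{DR-Learner}

For $\lambda\equiv1$ we have $\rho=r=1$, and we may take $\alpha=1$. Formula
(\ref{eq:bias}) reduces to the bias found by \citet{Kennedy2023},
\[
B=\frac{\delta\Delta_1}{\hat\pi}+\frac{\delta\Delta_0}{1-\hat\pi}.
\]
If $\epsilon\leq\hat\pi\leq1-\epsilon$, then
$\norm{B}_2\leq\epsilon^{-1}\norm{\delta}_4(\norm{\Delta_1}_4+\norm{\Delta_0}_4)$
by the Cauchy--Schwarz inequality, so only the product of the nuisance rates
matters.

\subsubsection{Propensity-score-weighted DR-Learner}

For $\lambda(p)=p$ we have $\rho=A$ and $r=\pi_0$, so that
\[
B=\frac{\delta\Delta_0}{1-\hat\pi}.
\]
Hence $\norm{B}_2\leq\epsilon^{-1}\norm{\delta}_4\norm{\Delta_0}_4$ as soon as
$\hat\pi\leq1-\epsilon$. Although $\rho=0$ in the untreated, they contribute to
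the loss through (\ref{eq:pseudo}), and the bound concerns the loss that retains
this contribution.

\subsubsection{R-Learner}

For $\lambda(p)=p(1-p)$ we have $\rho(A,p)=(A-p)^2$ and
$r(p)=\lambda(\pi_0)+(p-\pi_0)^2$, so that
\[
B=\delta^2\xi+\delta\{\hat\pi\Delta_1+(1-\hat\pi)\Delta_0\}.
\]
For bounded $\xi$ this gives $\norm{B}_2\leq\norm{\xi}_\infty\norm{\delta}_4^2
+\norm{\delta}_4(\norm{\Delta_1}_4+\norm{\Delta_0}_4)$, with no inverse
propensity scores. The squared propensity score error is absent when $g_0$ equals
$Q_0^{(1)}-Q_0^{(0)}$.

\section{Discussion} \label{sec:discussion}

We have derived the error bound for weighted orthogonal learners from one
conditional expectation, one expanded square and Taylor's formula on $[0,1]$.
Three parts of the original argument are no longer needed. The first is the
orthogonality lemma (Lemma~3 of MDV), proved there by computing a mixed
directional derivative for each nuisance function. Here it suffices to note that
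$r'$ and $k$ vanish at $\pi_0$. The second is the $3\times3$ matrix of third
derivatives of the loss (Appendix~C of MDV), together with the evaluation of its
quadratic form. Here the coefficients are read from the second derivative of the
two-term expression (\ref{eq:psi}). The third is the pair of Taylor expansions in
function spaces. We differentiate only at a fixed value of $X$ and then integrate
nonnegative quantities. No interchange of derivative and expectation has to be
justified, even when propensity scores come arbitrarily close to $0$ or $1$.

The argument also shows that the third derivative of $\lambda$ serves only to
express the bias at an intermediate point. A Lipschitz first derivative already
makes the bias second order, in agreement with the condition of \citet{Wang2025}
for the scalar estimand. Like the original theorem, our bounds take $R_g$ and
$\alpha$ as given. Controlling them for a particular regression method and weight
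function is a separate task.

\appendix

\section{Additional examples} \label{app:examples}

These examples support the remark after Theorem~\ref{thm:main}. They are not used
in the proof.

\subsection{The sign in $C_1$}

Let $X=\pm1$ with equal probabilities, $\pi_0=1/2$ and $Y=AX$. Let $V$ be empty,
so that $\G=L_2$ consists of the constants, and take
\[
\lambda(p)=1+(p-1/2)^3,\qquad \hat\pi=1/2+X/4,\qquad \hat Q^{(a)}=Q_0^{(a)}.
\]
Then $r(p)=1-2(p-1/2)^3\geq3/4$, so the curvature condition holds at every
$\eta$. We have $g_0=0$, $\xi=X$, $m(\hat\eta)=1$ and $r(\hat\pi)=1-X/32$, whence
\[
R_g=\hat g^2\,\E\{r(\hat\pi)\}-2\hat g\,\E\{Xr(\hat\pi)\}=\hat g^2+\hat g/16 .
\]
The terms with $C_2$ and $C_3$ vanish because $\Delta_0=\Delta_1=0$. With
$+\lambda''$ in its last line, $C_1$ would vanish at every $\bar\eta$ too, since
$\lambda''(p)+(1/2-p)\lambda'''(p)\equiv0$. The bound would then read
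$\hat g^2\lesssim R_g$. This fails at $\hat g=-1/16$, where $R_g=0$, and at the
minimizer $\hat g=-1/32$ of $\Risk(\cdot,\hat\eta)$, where $R_g<0$.

\subsection{Negative excess risk}

Keep this example, with $\hat g=-1/32$ and the correct coefficient, which is
$C_1=-3t/2$ at $\bar\eta=\eta_t$. Replacing $\lambda$ by $c\lambda$ with $c>0$
leaves the risk unchanged and multiplies $C_1$ by $c$. The sum of $R_g$ and the
three squared norms becomes $(9c^2t^2-1)/1024$. For $c<1/3$ this is negative for
all $t\in[0,1]$, so no positive multiple of it bounds $\norm{\hat g-g_0}_2^2$.

\section{Proofs} \label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Given $X$, the mean of $\rho(A,\pi)$ is $r(\pi)$. The ratio
$(A-\pi)/\{\pi(1-\pi)\}$ equals $1/\pi$ if $A=1$ and $-1/(1-\pi)$ if $A=0$. At
$\eta=\eta_t$, the mean of $Y-Q^{(A)}$ given $X$ and $A=a$ is $-t\Delta_a$. Hence
(\ref{eq:pseudo}) gives
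\[
\psi(t)=-t\Delta_1w_1(\pi_t)+t\Delta_0w_0(\pi_t)
+r(\pi_t)(\xi+t\Delta_1-t\Delta_0),
\]
which is (\ref{eq:psi}). Formula (\ref{eq:bias}) follows from
$r(\pi_0)=\lambda(\pi_0)$ and
\[
r(p)-w_1(p)=(p-\pi_0)\frac{\rho(0,p)}{p},\qquad
w_0(p)-r(p)=(p-\pi_0)\frac{\rho(1,p)}{1-p}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:square}]
Let $h\coloneqq\hat g-g_0$. For $t\in\{0,1\}$ and $s\in(0,1]$, expanding the
square and conditioning on $X$ gives
\[
m(\eta_t)\bigl\{\Risk(g_0+sh,\eta_t)-\Risk(g_0,\eta_t)\bigr\}
=s^2\,\E\{\rho(A,\pi_t)h^2\}-2s\,\E\{\psi(t)h\}.
\]
For $t=0$ the left side is nonnegative by Assumption~\ref{as:class}. Dividing by
$s$ and letting $s\downarrow0$, we find
\begin{equation} \label{eq:foc}
\E\{\psi(0)h\}\leq0 .
\end{equation}
Now take $t=s=1$. By (\ref{eq:curv}), (\ref{eq:foc}) and
$2Bh\leq\alpha h^2/2+2B^2/\alpha$,
\[
\alpha\norm{h}_2^2\leq m(\hat\eta)R_g+2\,\E(Bh)
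\leq m(\hat\eta)R_g+\frac{\alpha}{2}\norm{h}_2^2+\frac{2}{\alpha}\norm{B}_2^2 .
\]
Rearranging proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix $X$. Since $\pi_t\in(0,1)$ and $\lambda\in C^3$, the function
$\psi(t)=\xi r(\pi_t)+tk(\pi_t)$ is twice continuously differentiable on $[0,1]$.
Both $k(p)$ and $r'(p)=(\pi_0-p)\lambda''(p)$ vanish at $p=\pi_0$. Therefore
\[
\psi'(0)=0,\qquad \psi''(t)=\delta^2(\xi r''+tk'')+2\delta k',
\]
where functions of $p$ are evaluated at $\pi_t$.

Consider the coefficients of the theorem at $\bar\eta=\eta_t$. By the product
rule, $C_2=r'-w_1'$ and $C_3=w_0'-r'$, and the leading factors in the three lines
of $C_1$ are $w_1''/2$, $-w_0''/2$ and $r''/2$. Thus $k'=C_2\Delta_1+C_3\Delta_0$
and
\[
2C_1=-t\Delta_1w_1''+t\Delta_0w_0''+r''\,(\xi+t\Delta_1-t\Delta_0)=\xi r''+tk''.
\]
Taylor's formula with integral remainder now reads
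\[
B=\int_0^1(1-t)\,\psi''(t)\,dt
=\int_0^1\bigl(C_1\delta^2+C_2\,\delta\Delta_1+C_3\,\delta\Delta_0\bigr)\,2(1-t)\,dt .
\]

Let $S(t)\in[0,\infty]$ be the sum of the three squared norms on the right of
(\ref{eq:main}) at $\bar\eta=\eta_t$. Since $2(1-t)$ is a probability density on
$[0,1]$, Jensen's inequality, the bound $(a+b+c)^2\leq3(a^2+b^2+c^2)$ and Tonelli's
theorem give $\norm{B}_2^2\leq3\int_0^1S(t)\,2(1-t)\,dt$. By
Lemma~\ref{lem:square},
\[
\norm{\hat g-g_0}_2^2-\frac{2m(\hat\eta)}{\alpha}R_g
\leq\int_0^1\frac{12}{\alpha^2}S(t)\,2(1-t)\,dt .
\]
The left side is finite and the right side is an average, so $12S(t)/\alpha^2$
cannot be smaller than the left side for every $t$. Hence (\ref{eq:main}) holds
with $\bar\eta=\eta_t$ for some $t\in[0,1]$.
\end{proof}

\end{document}
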